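# A Short Convergence Proof for the Fukushima–Qi Algorithm for Nonsmooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Fukushima and Qi minimizes a finite convex function by taking damped Newton steps on its Moreau-Yosida regularization, which is evaluated only approximately. This paper gives a short proof of their convergence theorem. For a function bounded from below, with summable evaluation errors and bounded, uniformly positive definite Newton matrices, the gradient of the regularization tends to zero along the iterates. Suppose also that this gradient is BD-regular and semismooth at an accumulation point, that the matrices approach generalized Hessians, that the errors are of smaller order than the squared gradient norm, and that the line search parameter is less than $1/2$. Then unit steps are eventually accepted and the convergence is Q-superlinear. The proof rests on a quadratic upper bound that is exact in spite of the errors, and on differentiating the error of the trapezoidal rule.

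## 1 Introduction

We are concerned with the problem

$$\text{minimize}\quad f(x), \tag{1}$$

in which $f:\Re^n\to\Re$ is convex but need not be differentiable. For a fixed $\lambda>0$ and the Euclidean norm $\|\cdot\|$, the Moreau-Yosida regularization

$$F(x)=\min_{z\in\Re^n}\Big\{f(z)+\frac{1}{2\lambda}\|z-x\|^2\Big\} \tag{2}$$

is differentiable and has the same minimizers as $f$. We write $g=\nabla F$.

Fukushima and Qi [5] devised a Newton-type method for minimizing $F$ that needs only approximate solutions of (2). Their main theorem, which is Theorem 3 below, states that under regularity, semismoothness and accuracy assumptions the method eventually takes unit steps and converges Q-superlinearly to the unique solution of (1). Their global analysis proves that the approximate function values converge, and then distinguishes whether or not the step sizes approach zero. Convergence of the whole sequence takes a further subsequence argument and a quoted uniqueness theorem. Acceptance of the unit step depends on a second-order expansion theorem of Pang and Qi [8]; see also Facchinei [4].

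When values and gradients are exact, a more direct global argument is classical. A quadratic upper bound keeps the step sizes away from zero, and the decreases are summed. This goes back to Armijo [1], and is used for generalized Newton methods by Khanh, Mordukhovich, Phat and Tran [7] and by Wachsmuth [11]. Wachsmuth also gives an elementary proof of the second-order expansion, which passes through the trapezoidal rule and uses Bouligand differentiability of the gradient [11, Lemma 3.2]. In [7, Lemma 3.6], unit steps are obtained without directional differentiability, under a condition involving Lipschitz and regularity moduli. These analyses do not cover approximate values and gradients.

The purpose of this paper is to give a shorter proof of the theorem of [5], based on two observations.

First, the computed value and gradient define a quadratic function that lies above $F$ with no error term. The inequality is known from the work of Devolder, Glineur and Nesterov on inexact oracles [3]. We observe that it fits the line search of [5] exactly, so the step sizes have a lower bound that does not depend on the errors. Global convergence then follows from one telescoping sum.

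Second, the error of the trapezoidal rule for $F$ has as its gradient, up to a constant factor, the remainder in the definition of semismoothness. The error is therefore negligible, and this settles the unit step for every line search parameter $\sigma<1/2$. Neither an expansion theorem nor directional derivatives of $g$ are needed.

The estimate of the Newton step itself is the standard one of [9, 10], as in [5]. Apart from the standard facts recalled in Section 2, everything is proved here. Statement numbers in [5] refer to the manuscript dated December 15, 1994.

## 2 Preliminaries

We need the following textbook facts about the regularization.

**Proposition 1** *The function $F$ is finite, convex and differentiable, and $g$ is Lipschitz continuous with modulus $1/\lambda$. A point $x$ solves (1) if and only if $g(x)=0$.*

**Proof.** See [6, Theorems XV.4.1.4 and XV.4.1.7]. □

Let $\Omega_g$ be the set of points at which $g$ is differentiable. Its complement has measure zero by Rademacher's theorem. For $y\in\Omega_g$, the matrix $\nabla g(y)$ is a Hessian of $F$, so it is symmetric and positive semidefinite, with norm at most $1/\lambda$. The set $\partial_Bg(x)$ consists of all limits of $\nabla g(y^j)$ with $y^j\in\Omega_g$ and $y^j\to x$. Its elements inherit these three properties, and it contains $\nabla g(x)$ when $x\in\Omega_g$.

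The mapping $g$ is *BD-regular* at $\bar x$ if $\partial_Bg(\bar x)$ contains no singular matrix. If $g$ is *semismooth* at $\bar x$ in the sense of [9, 10], then it is directionally differentiable there and

$$\sup_{W\in\partial_Bg(x)}\|g(x)-g(\bar x)-W(x-\bar x)\|=o(\|x-\bar x\|)\qquad\text{as }x\to\bar x. \tag{3}$$

Only (3) will be used.

The next lemma is the usual mean value inequality for Lipschitz functions (cf. [2, Chapter 2]).

**Lemma 1** *Let $\varphi$ be a Lipschitz function on an open ball $B$ containing $x$ and $x+h$. If $\langle\nabla\varphi(y),h\rangle\ge a$ for almost all $y\in B$, then $\varphi(x+h)-\varphi(x)\ge a$.*

**Proof.** By Fubini's theorem, for almost every $z$ near $x$, the Lipschitz function $t\mapsto\varphi(z+th)$ has derivative at least $a$ almost everywhere on $[0,1]$. Hence $\varphi(z+h)-\varphi(z)\ge a$ for such $z$. Let $z\to x$. □

## 3 Algorithm

For each $x$ and $\varepsilon>0$, the method is supplied with an approximate minimizer $p^a(x,\varepsilon)$ of (2). The quantities

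$$F^a(x,\varepsilon)=f(p^a(x,\varepsilon))+\frac1{2\lambda}\|p^a(x,\varepsilon)-x\|^2,\qquad g^a(x,\varepsilon)=\frac{x-p^a(x,\varepsilon)}{\lambda}$$

replace $F(x)$ and $g(x)$. The accuracy requirement is the second inequality in

$$F(x)\le F^a(x,\varepsilon)\le F(x)+\varepsilon; \tag{4}$$

the first holds automatically.

**Lemma 2** *For all $x,d\in\Re^n$ and $\varepsilon>0$,*

$$F(x+d)\le F^a(x,\varepsilon)+\langle g^a(x,\varepsilon),d\rangle+\frac1{2\lambda}\|d\|^2, \tag{5}$$

$$\|g(x)-g^a(x,\varepsilon)\|\le\sqrt{2\varepsilon/\lambda}. \tag{6}$$

**Proof.** For (5), take $z=p^a(x,\varepsilon)$ in the definition of $F(x+d)$ and expand the square. Since $F(x+d)\ge F(x)+\langle g(x),d\rangle$, (4) and (5) give $\langle e,d\rangle\le\varepsilon+\|d\|^2/(2\lambda)$, where $e=g(x)-g^a(x,\varepsilon)$. The choice $d=\lambda e$ gives (6). □

Here is the method of [5]. We abbreviate $F_k=F^a(x^k,\varepsilon_k)$ and $g^k=g^a(x^k,\varepsilon_k)$.

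**Algorithm:**

**Step 0 (Initialization).** Fix $\sigma,\rho\in(0,1)$, $x^0\in\Re^n$ and $\varepsilon_0>0$, and start with $k=0$.

**Step 1 (Search direction).** Select a symmetric positive semidefinite matrix $V_k$ and a number $\alpha_k>0$. With $H_k=V_k+\alpha_kI$, solve $H_kd^k=-g^k$.

**Step 2 (Line search).** Select $\varepsilon_{k+1}\in(0,\varepsilon_k)$. Take as $\tau_k$ the first number $\tau$ in the list $1,\rho,\rho^2,\dots$ for which

$$F^a(x^k+\tau d^k,\varepsilon_{k+1})\le F_k+\sigma\tau\langle g^k,d^k\rangle+\varepsilon_k. \tag{7}$$

Put $x^{k+1}=x^k+\tau_kd^k$, increase $k$ by one, and repeat from Step 1. □

By (4) and $\varepsilon_{k+1}<\varepsilon_k$, the test (7) is passed whenever

$$F(x^k+\tau d^k)\le F_k+\sigma\tau\langle g^k,d^k\rangle. \tag{8}$$

This has the same form as (5), which leads to the following bound.

**Proposition 2** *Let $\gamma>0$ be a lower bound for the eigenvalues of $H_k$ (for instance, $\gamma=\alpha_k$). Then the line search at iteration $k$ terminates, and*

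$$\tau_k\ge\tau_*:=\min\{1,\ 2\rho\lambda\gamma(1-\sigma)\}.$$

**Proof.** We have

$$-\langle g^k,d^k\rangle=\langle H_kd^k,d^k\rangle\ge\gamma\|d^k\|^2. \tag{9}$$

If $0<\tau\le2\lambda\gamma(1-\sigma)$, then $\frac{\tau^2}{2\lambda}\|d^k\|^2\le-(1-\sigma)\tau\langle g^k,d^k\rangle$, so (5) implies (8). Thus the search terminates. If $\tau_k<1$, then $\tau_k/\rho$ was rejected and must exceed $2\lambda\gamma(1-\sigma)$. □

Expanding $F$ with its true gradient, as in [5, Proposition 4], leaves an additional term $\tau\sqrt{2\varepsilon_k/\lambda}\,\|d^k\|$. That term is absorbed there by the gap $\varepsilon_k-\varepsilon_{k+1}$, which may be arbitrarily small. With (5) the term never appears.

## 4 Global Convergence

All of the convergence results use the following assumption, taken from [5].

**(A)** The function $f$ is bounded from below, $\sum_k\varepsilon_k<\infty$, and there is a $\gamma>0$ such that all eigenvalues of all the matrices $H_k$ are at least $\gamma$.

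**Theorem 1** *If (A) holds and $\{H_k\}$ is bounded, then $g(x^k)\to0$. In particular, every accumulation point of $\{x^k\}$ solves (1).*

**Proof.** By (7), (9) and Proposition 2,

$$\sigma\gamma\tau_*\|d^k\|^2\le F_k-F_{k+1}+\varepsilon_k.$$

Since $F_k\ge\inf f$, summation gives $\sum_k\|d^k\|^2<\infty$. Hence, by (6),

$$\|g(x^k)\|\le\|H_k\|\,\|d^k\|+\sqrt{2\varepsilon_k/\lambda}\to0.$$

The last assertion follows from Proposition 1. □

Boundedness of $\{H_k\}$ is not listed among the hypotheses of Theorems 1 and 2 in the manuscript of [5], but the proof there uses it, and both statements fail without it. To see this, take $n=\lambda=1$, $f(x)=x^2/2$, exact evaluations, $\varepsilon_k=2^{-k}$, $\alpha_k=1$, $H_k=2^{k+1}$ and $x^0=1$. Then $g(x)=x/2$ and $x^{k+1}=(1-\tau_k2^{-k-2})x^k$, so the iterates decrease to a limit that is at least $1/2$. In the main theorem, boundedness follows from the other hypotheses and will not be assumed.

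## 5 Sequential and Superlinear Convergence

Under BD-regularity, a small gradient forces a point to be close to the solution. This gives uniqueness and convergence together, as it does in the strongly convex case [11, Lemmas 5.5 and 5.10].

**Theorem 2** *Under the conditions of Theorem 1, let $g$ be BD-regular at an accumulation point $\bar x$ of $\{x^k\}$. Then $\bar x$ is the only solution of (1), and $x^k\to\bar x$.*

**Proof.** Theorem 1 gives $g(\bar x)=0$. There are $c,\delta>0$ such that the eigenvalues of $\nabla g(y)$ are at least $c$ for all $y\in\Omega_g$ with $\|y-\bar x\|<2\delta$. Otherwise a subsequence of these bounded positive semidefinite matrices would converge to a singular element of $\partial_Bg(\bar x)$.

For $x\ne\bar x$, put $u=(x-\bar x)/\|x-\bar x\|$ and $t=\min\{\delta,\|x-\bar x\|\}$. Monotonicity of $g$, followed by Lemma 1 with $\varphi=\langle g(\cdot),u\rangle$ and $h=tu$, yields

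$$\|g(x)\|\ge\langle g(x),u\rangle\ge\langle g(\bar x+tu),u\rangle\ge c\min\{\delta,\|x-\bar x\|\}.$$

So $g$ has no other zero, and $g(x^k)\to0$ implies $x^k\to\bar x$. □

The next lemma is all the second-order information about the values of $F$ that we need.

**Lemma 3** *If $g(\bar x)=0$ and (3) holds, then*

$$F(x)-F(\bar x)=\tfrac12\langle g(x),x-\bar x\rangle+o(\|x-\bar x\|^2)\qquad\text{as }x\to\bar x.$$

**Proof.** The function $E(y)=F(y)-F(\bar x)-\frac12\langle g(y),y-\bar x\rangle$ is locally Lipschitz and vanishes at $\bar x$. For $y\in\Omega_g$, symmetry of $\nabla g(y)$ and (3) give

$$\nabla E(y)=\tfrac12\big[g(y)-\nabla g(y)(y-\bar x)\big]=o(\|y-\bar x\|).$$

Apply Lemma 1 to $E$ and $-E$, with $h=x-\bar x$, on the ball with center $\bar x$ and radius $2\|h\|$. □

We can now prove the main theorem. Parts (a) and (b) give Theorems 3 and 4 of [5], respectively.

**Theorem 3** *Assume (A), and let $\bar x$ be an accumulation point of $\{x^k\}$ at which $g$ is BD-regular and satisfies (3), as it does if it is semismooth there. Assume also that*

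*(i) $\varepsilon_k=o(\|g(x^k)\|^2)$;*

*(ii) $\mathrm{dist}(V_k,\partial_Bg(x^k))\to0$;*

*(iii) $\alpha_k\to0$.*

*Then $\bar x$ is the only solution of (1), $x^k\to\bar x$, and the following hold.*

*(a) If $\tau_k=1$ for all large $k$, then the convergence is Q-superlinear.*

*(b) If $\sigma<1/2$, then $\tau_k=1$ for all large $k$, and so the convergence is Q-superlinear.*

**Proof.** By (ii) and (iii), there are $W_k\in\partial_Bg(x^k)$ with $\|H_k-W_k\|\to0$. As $\|W_k\|\le1/\lambda$, the sequence $\{H_k\}$ is bounded. Theorem 2 therefore gives uniqueness, $g(\bar x)=0$ and $x^k\to\bar x$.

Put $h^k=x^k-\bar x$, $r_k=\|h^k\|$ and $w^k=x^k+d^k-\bar x$. Note that $\|g(x^k)\|\le r_k/\lambda$. From

$$H_kw^k=(H_k-W_k)h^k+\big(W_kh^k-g(x^k)\big)+\big(g(x^k)-g^k\big),$$

together with (3), (6) and $\|H_k^{-1}\|\le1/\gamma$, we obtain

$$\|w^k\|\le o(r_k)+\gamma^{-1}\sqrt{2\varepsilon_k/\lambda}. \tag{10}$$

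Condition (i) gives $\varepsilon_k=o(r_k^2)$, and hence $w^k=o(r_k)$. This proves (a).

For (b), we now have $d^k=-h^k+o(r_k)$ and, by (6), $g^k=g(x^k)+o(r_k)$. Convexity gives

$$0\le F(x^k+d^k)-F(\bar x)\le\langle g(\bar x+w^k),w^k\rangle\le\|w^k\|^2/\lambda=o(r_k^2),$$

while Lemma 3 gives

$$F(x^k)-F(\bar x)=\tfrac12\langle g(x^k),h^k\rangle+o(r_k^2)=-\tfrac12\langle g^k,d^k\rangle+o(r_k^2).$$

Subtracting, and using (9) and $\sigma<1/2$, we find

$$F(x^k+d^k)-F(x^k)-\sigma\langle g^k,d^k\rangle=(\tfrac12-\sigma)\langle g^k,d^k\rangle+o(r_k^2)\le-(\tfrac12-\sigma)\gamma r_k^2+o(r_k^2).$$

The right-hand side is nonpositive for large $k$. Since $F(x^k)\le F_k$, (8) then holds with $\tau=1$. □

The tolerance $\varepsilon_k$ is selected before $x^k$ is known, so it is natural to tie it to the previous iterate. Corollary 1 of [5] does this under the assumption that unit steps are taken, and calls the resulting estimate (11) 2-step Q-superlinear convergence. We recover that result and show that the assumption on the steps is unnecessary when $\sigma<1/2$.

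**Corollary 1** *In the hypotheses of Theorem 3, replace (i) by $\varepsilon_k=o(\|g(x^{k-1})\|^2)$. If $\tau_k=1$ for all large $k$, or if $\sigma<1/2$, then $x^k\to\bar x$ and*

$$\|x^{k+1}-\bar x\|=o\big(\max\{\|x^k-\bar x\|,\|x^{k-1}-\bar x\|\}\big). \tag{11}$$

**Proof.** The proof of Theorem 3 up to (10) does not use (i). Thus $x^k\to\bar x$ and $w^k=o(s_k)$, where $s_k=\max\{r_k,r_{k-1}\}$. This settles the case of unit steps.

Let $\sigma<1/2$, and suppose that $r_{k+1}>\eta s_k$ for some $\eta>0$ and all $k$ in an infinite set $K$. Since $x^{k+1}$ lies between $x^k$ and $x^k+d^k$, we have $r_{k+1}\le\max\{r_k,\|w^k\|\}$. Hence $r_k>\eta s_k$ for large $k\in K$, and so $\varepsilon_k=o(r_k^2)$ along $K$. The proof of Theorem 3(b) applies along $K$ and gives $\tau_k=1$ for large $k\in K$. But then $r_{k+1}=\|w^k\|=o(s_k)$ along $K$, a contradiction. □

## 6 Conclusion

We have proved the main theorem of Fukushima and Qi under its original hypotheses, without using the directional differentiability that is part of semismoothness. The upper bound (5) gives the gradient error estimate, termination of the line search and a uniform step size, after which global convergence is a single summation. The mean value inequality, applied to $g$ and to the error of the trapezoidal rule, gives convergence of the whole sequence and acceptance of the unit step. As in [5], the rates count outer iterations only, and do not measure the work of computing $p^a(x,\varepsilon)$.
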